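# Optimal Break Tests for Linear Time Series Models with Proportionally Many Regressors

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study tests for a break at an unknown date in a regression with $p$ regressors and $T$ observations. Gupta and Seo showed that an exponential Wald test maximizes weighted average power under i.i.d. Gaussian errors and exogenous regressors. Their conditions require $p^2/T\to0$ even for independent Gaussian regressors. Keeping their weights, we extend this conclusion to $p/T\to0$ and show that this rate is sharp. When $p/T\to\kappa\in(0,1)$, we construct exponential score tests that are asymptotically maximin over the nuisance parameters. For separable Gaussian time series regressors with unknown covariance, the optimal test uses the James–Stein covariance estimator and strictly outperforms every test based on the Wald process. For independent Gaussian regressors we find the power envelope explicitly for all $\kappa\in[0,1]$.

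## 1. Introduction

This paper determines optimal tests for the stability of a linear regression when the break date is unknown and the number of regressors may be any fraction of the sample size. The criterion is power averaged over the date and the direction of the break.

In fixed dimension, Andrews and Ploberger [3] showed that exponential averages of Wald, likelihood ratio or score statistics are optimal in this sense. Finite-sample versions for normal regression, with weights that depend on the realized design, are due to [2] and [7]. The closest work to ours is that of Gupta and Seo [11], who let $p$ grow and weight directions by the population covariance of the regressors. Their optimality theorem needs partial sample covariances to converge in operator norm faster than $p^{-1/2}$. For i.i.d. standard normal regressors the error is of order $\sqrt{p/T}$, so this forces $p^2/T\to0$.

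Work in higher dimension has addressed other questions. Steinberger [18] studies the size and power of the $F$ test for a given hypothesis. Gao and Wang [8, 9] treat two-sample testing and change points with dense nuisance coefficients, and Cho and Li [5] obtain minimax detection rates. These optimality results concern rates rather than limiting power. Li [15] derives the limit of a Wald scan with many responses and a fixed number of regressors.

We first show that the conclusion of [11] holds for $p/T\to0$ under a law of large numbers with no rate. We then give a test that remains optimal when $p/T\to\kappa<1$, for general dependent regressors whose covariance can be estimated consistently. Our main theorem treats Gaussian time series regressors with completely unknown covariance. It gives a feasible maximin test and shows that, for $\kappa>0$, every test that is invariant to the choice of basis for the regressors loses power. Finally, we compute the power envelope, whose limit process contains a Brownian bridge that is absent when $p/T\to0$.

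Several ingredients are classical. The invariant likelihood ratio for covariance alternatives is that of King [13], and projecting out dense nuisance coefficients also underlies [8, 9]. The covariance estimator is due to James and Stein [12]. The use of the triangular group in minimax testing goes back to [10], and Stein observed that invariance under the full linear group can cost maximin power (see [14]).

Section 2 sets out the model and the optimality theorems, and Section 3 gives the envelope. Proofs are in the appendices.

## 2. Optimal Testing

Let $X$ be the $T\times p$ matrix with rows $x_t'$, of rank $p<T$ almost surely. Put $n=T-p$, $\Sigma=EX'X/T$, $H=X(X'X)^{-1}X'$ and $M=I-H$. We test $b=0$ in
$$
y=X\gamma+T^{-1/2}D_\psi Xb+\sigma\nu, \tag{2.1}
$$
where $\nu\sim N(0,I_T)$ is independent of $X$, the date $\psi$ lies in $\Psi=[c_1,c_2]\subset(0,1)$, and
$$
D_\psi=\operatorname{diag}\{d_\psi(t/T)\}_{t\le T},\qquad d_\psi(u)=\frac{\psi-1\{u\le\psi\}}{\sqrt{\psi(1-\psi)}}.
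$$
Let $P_0$ be the null law. Let $P_1$ be the law when $\psi\sim J$ and $b\sim N(0,\theta\sigma^2\Sigma^{-1})$, independently of each other and of $(X,\nu)$. Here $J$ is any fixed probability measure on $\Psi$. The weighted average power of a test $\varphi$ is $E_1\varphi$, and the level $\alpha\in(0,1)$ is fixed. In this section $p\to\infty$ and $\theta=\mathfrak c/\sqrt p$ with $\mathfrak c>0$ fixed, which gives the weights of [11].

**Remark 1.** The infinite-order models of [11] add to (2.1) a remainder vector $\varrho$, with $(\varrho,X,b,\psi)$ independent of $\nu$ and $\|\varrho\|/\sigma\to_p0$. This changes $P_0$ and $P_1$ by at most $E\min(1,\|\varrho\|/\sigma)\to0$ in total variation. Rejection probabilities therefore change by $o(1)$, uniformly over tests, and we omit $\varrho$.

We write $\|\cdot\|$ for the operator norm, and $\|\cdot\|_F$ and $\langle\cdot,\cdot\rangle$ for the Frobenius norm and inner product. For a centered Gaussian process $\mathcal V$ on $\Psi$ with covariance kernel $k$, define
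$$
\mathcal L_k=\int\exp\Big\{\frac{\mathcal V(\psi)}{\sqrt2}-\frac{k(\psi,\psi)}4\Big\}dJ(\psi),\qquad
\beta[k]=\min_{t\ge0}\{t\alpha+E(\mathcal L_k-t)_+\}.
$$
Thus $\beta[k]$ is the Neyman–Pearson power when the likelihood ratio is $\mathcal L_k$. Also let
$$
\rho(\psi,\omega)=\int_0^1d_\psi d_\omega=\frac{\min(\psi,\omega)-\psi\omega}{\sqrt{\psi(1-\psi)\omega(1-\omega)}}.
$$

### 2.1. A Class of Exponential Score Tests

For a matrix $A=MAM$, write $A^\circ=A-n^{-1}(\operatorname{tr}A)M$. Let $\vartheta=\theta/(1+\theta p/T)$. For a nonnegative definite $T\times T$ matrix $K$ depending on $X$, set
$$
A_\psi(K)=MD_\psi KD_\psi M,\qquad N_\psi(K)=\vartheta A_\psi(K)^\circ,
$$
$$
\mathrm{Exp}_T(K)=\int\exp\Big\{\frac{n\,y'N_\psi(K)y}{2\,y'My}-\frac{\|N_\psi(K)\|_F^2}4\Big\}dJ(\psi). \tag{2.2}
$$
Let $\varphi(K)$ reject for large values of (2.2), with size exactly $\alpha$ given $X$ and randomization at ties. Its critical value is the conditional quantile under $y\sim N(0,I)$, which can be simulated.

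We use matrices $K=X\hat\Sigma^{-1}X'/T$, for which $y'A_\psi(K)y$ is a quadratic form in the partial sums of $x_t(My)_t$. No subsample regression is needed, so either regime may contain fewer than $p$ observations. Write $K_0=X\Sigma^{-1}X'/T$.

### 2.2. Asymptotic Optimality

Let $LR_T=dP_1/dP_0$, with $(\gamma,\sigma,\Sigma)$ known. Theorem 2.3 of [11], in the exponentiated form obtained in its proof, states that
$$
LR_T=\int\exp\Big\{\frac{\mathfrak c\,\mathcal Z_T(\psi)}{\sqrt2}-\frac{\mathfrak c^2}4\Big\}dJ(\psi)+o_p(1), \tag{2.3}
$$
where $\mathcal Z_T$ is the standardized Wald process. We take $\mathcal Z_T=\sqrt{p/2}\,(F_T-1)$, with $F_T(\psi)$ the Chow $F$ statistic. Under the assumptions of [11], this agrees with their process up to $o_p(1)$.

**Assumption 1.** With $z_t=\Sigma^{-1/2}x_t$, for each $\psi\in\Psi\cup\{1\}$,
$$
\Big\|T^{-1}\sum_{t\le T\psi}z_tz_t'-\psi I\Big\|_F=o_p(\sqrt p).
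$$
With probability tending to one, $[X,\,D_\psi X]$ has rank $2p$ for all $\psi\in\Psi$.

When $p/T\to0$, the first condition holds as soon as the entries have mean squared error $O(1/T)$ on average. The second only ensures that $F_T$ is defined.

**Theorem 2.1.** *Let Assumption 1 hold and $p/T\to0$.*

*(i) The expansion (2.3) holds under $P_0$ and $P_1$.*

*(ii) The test that rejects for large values of the integral in (2.3), with size $\alpha$ given $X$, has weighted average power tending to $\beta[\mathfrak c^2\rho^2]$. So does the most powerful level $\alpha$ test with $(\gamma,\sigma,\Sigma)$ known.*

*(iii) If the matrices in Assumption 1 are $o_p(1)$ in operator norm, then (2.3) also holds along every nonrandom sequence of alternatives with $b'\Sigma b/\sigma^2=O(\sqrt p)$.*

When $p/T$ does not vanish, estimation of the nuisance parameters is no longer negligible. We then compare tests by their smallest weighted average power over those parameters.

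**Assumption 2.** $\|K_0\|_F=O_p(\sqrt p)$ and $\|K_0\|=o_p(\sqrt p)$. The matrix $\hat K\ge0$ is a function of $X$ with $\|\hat K-K_0\|_F=o_p(\sqrt p)$.

**Theorem 2.2.** *Let Assumption 2 hold and $\limsup p/T<1$. Then*
$$
\sup_\varphi\inf_{\gamma,\sigma}E_1(\varphi\mid X)-E_1\{\varphi(\hat K)\mid X\}\to_p0,
$$
*where the supremum is over all tests of level $\alpha$ given $X$, including those that use $\Sigma$.*

For $\hat K=X\hat\Sigma^{-1}X'/T$ it suffices that $\|\Sigma^{1/2}\hat\Sigma^{-1}\Sigma^{1/2}-I\|\to_p0$, at any rate. This is achievable with $p\asymp T$ when $\Sigma$ has structure, such as the Toeplitz form in a distributed lag model. The next result needs no structure on $\Sigma$.

**Assumption 3.** The process $\{x_t\}$ is centered Gaussian with $Ex_sx_t'=r(s-t)\Sigma$, where $\Sigma$ is any positive definite matrix. The autocorrelation function $r$ is fixed and absolutely summable, with a strictly positive spectral density.

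Let $R=(r(s-t))_{s,t\le T}$. Write $X'R^{-1}X=B'B$, with $B$ upper triangular with positive diagonal, and define
$$
K_1=XB^{-1}W_1(B^{-1})'X',\qquad W_1=\operatorname{diag}\Big(\frac{T+p+1-2i}T\Big)_{i\le p}. \tag{2.4}
$$
This is $X\hat\Sigma^{-1}X'/T$, where $\hat\Sigma$ is the James–Stein estimator from the prewhitened regressors. Also let $K_2=X(X'R^{-1}X)^{-1}X'$.

To make (2.4) feasible, put $\hat r(h)=\sum_{t\le T-|h|}x_{t1}x_{t+|h|,1}/\sum_tx_{t1}^2$ for $|h|\le T^{1/4}$, and $\hat r(h)=0$ otherwise. Let $\hat R=(\hat r(s-t))$, replaced by $I$ if it is not positive definite. Let $\hat K_1$ be (2.4) computed from $\hat R$.

Call a test *basis-free* if it is invariant under
$$
(y,X)\mapsto(ay+Xg,\ X\Gamma),\qquad a>0,\quad g\in\mathbb R^p,\quad\Gamma\text{ nonsingular}. \tag{2.5}
$$
The supremum, average and exponential tests built from the Wald, likelihood ratio or classical score process are all basis-free.

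**Theorem 2.3.** *Let Assumption 3 hold and $p/T\to\kappa\in[0,1)$. The test $\hat\varphi=\varphi(\hat K_1)$ has size $\alpha$, and $E_1\hat\varphi$ does not depend on $(\gamma,\sigma,\Sigma)$.*

*(i) With the supremum over all level $\alpha$ tests, including those that use $r$,*
$$
\sup_\varphi\inf_{\gamma,\sigma,\Sigma}E_1\varphi-E_1\hat\varphi\to0.
$$

*(ii) If $\kappa>0$, there is $\delta>0$ such that, for all large $T$, every basis-free level $\alpha$ test satisfies $E_1\varphi\le E_1\hat\varphi-\delta$ at every $(\gamma,\sigma,\Sigma)$.*

Assumption 3 implies Assumption 1 when $\kappa=0$. For these designs, therefore, the exponential Wald test is asymptotically optimal if and only if $\kappa=0$.

The test $\hat\varphi$ depends on the order of the regressors, but every order fixed in advance gives the same limiting optimality. Its gain is in average power and is not claimed at each $b$. There is no conflict with [2, 7], whose weights differ from those of [11] when $\kappa>0$.

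## 3. The Power Envelope

We now take independent regressors, allow any sequence $\theta>0$, and include $\kappa=1$. Define
$$
k_a(\psi,\omega)=a\rho(\psi,\omega)^2+\kappa\Big(\int_0^1d_\psi^2d_\omega^2-1\Big).
$$
Since $d_\psi^2-1=-(1-2\psi)d_\psi/\sqrt{\psi(1-\psi)}$, this is the covariance of
$$
\sqrt a\,\mathcal Z(\psi)+\sqrt\kappa\,\frac{1-2\psi}{\psi(1-\psi)}\,\mathcal B(\psi).
$$
Here $\mathcal Z$, with kernel $\rho^2$, is the limit process of [11], and $\mathcal B$ is an independent Brownian bridge. The bridge appears because an off-center break inflates the residual variance more in the shorter regime.

**Theorem 3.1.** *Let the $x_t$ be i.i.d. $N(0,\Sigma)$, with $p\to\infty$ and $p/T\to\kappa\in[0,1]$.*

*(i) Suppose $\lambda_T=\vartheta\sqrt p\,n/T\to\lambda\in(0,\infty)$. In each problem below, the maximin weighted average power at level $\alpha$ tends to $\beta[\lambda^2k_{a_j}]$. The test $\varphi(K_j)$, computed with $R=I$, attains this limit. The three limits are strictly decreasing in $j$ if $\kappa>0$.*

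| $j$ | Unknown parameters | Tests allowed | $a_j$ |
|---|---|---|---|
| 0 | $\gamma,\sigma$ | all | $1$ |
| 1 | $\gamma,\sigma,\Sigma$ | all | $1-\kappa+\kappa^2/3$ |
| 2 | $\gamma,\sigma,\Sigma$ | basis-free | $1-\kappa$ |

*(ii) If $T-p=o(\sqrt T)$, the maximin weighted average power tends to $\alpha$ for every sequence $\theta$, even when $\Sigma$ is known.*

For $\theta=\mathfrak c/\sqrt p$ and $\kappa<1$ we have $\lambda=\mathfrak c(1-\kappa)$. As $\theta$ varies, $\lambda_T$ ranges over $(0,n/\sqrt p)$, so the order $\sqrt T$ in (ii) is sharp. Since $K_2=H$, the best basis-free test uses the recentered classical score process of [1].

**Remark 2.** Let $J$ be a point mass at $\psi$, let $\Phi$ be the standard normal distribution function, and put $z_\alpha=\Phi^{-1}(1-\alpha)$. The envelope is then $\Phi(\lambda\sqrt{v/2}-z_\alpha)$ with
$$
v=a_j+\frac{\kappa(1-2\psi)^2}{\psi(1-\psi)}.
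$$
For $0<\kappa<\min(\psi,1-\psi)$, the Chow test has limiting power of the same form with $v=(1-2\kappa)/(1-\kappa)$. At $\kappa=0.2$ and $\psi=0.25$, we get $v=1.08$ for $\varphi(K_1)$ and $v=0.75$ for the Chow test. At level 5%, the former has limiting power 0.63 where the latter has 0.50.

## 4. Conclusion

The exponential Wald test is optimal for the weights of [11] throughout the range $p/T\to0$, and this range cannot be enlarged. Beyond it, exponential score tests attain the maximin power. Like the optimality theorem of [11], our results assume i.i.d. Gaussian errors independent of the regressors. We do not treat lagged dependent variables or extend the heteroskedasticity corrections of that paper.

## Appendix A: Proof of Theorem 2.3

We first fix notation for all the proofs. Without loss of generality $\gamma=0$ and $\sigma=1$. The letters $C$ and $\epsilon$ denote positive constants that do not depend on $T$ or on the dates.

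For $e\sim N(0,I_m)$ and symmetric $N$, put
$$
L(N)=\exp\{(e'Ne-\operatorname{tr}N)/2-\|N\|_F^2/4\}.
$$
Let $G(N)$ be the density at $e$ of the centered normal law with covariance $I+N$, relative to the standard normal law. Let $\Lambda(N)=E\{G(N)\mid e/\|e\|\}$.

A family $\{N_\psi\}$ of symmetric matrices independent of $e$ is *regular* if $\sup_\psi\|N_\psi\|_F=O_p(1)$ and $\sup_\psi\|N_\psi\|=o_p(1)$. Given $\mathcal F\subset\sigma(X)$, we write $\xi\simeq\zeta$ for $E_0(|\xi-\zeta|\mid\mathcal F)\to_p0$.

Let the columns of $V$ be an orthonormal basis of the range of $M$, chosen as a function of $M$. Put $e=V'y$, and identify a matrix $A=MAM$ with $V'AV$. Under $P_0$, $e$ is standard normal and independent of $X$. Under $P_1$, given $(X,\psi)$, it is centered normal with covariance $I+\theta A_\psi(K_0)$. This is a multiple of $I+N_\psi^\dagger$, where
$$
N_\psi^\dagger=\frac{N_\psi(K_0)}{1+\vartheta\{\operatorname{tr}A_\psi(K_0)/n-p/T\}}. \tag{A.1}
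$$
Hence the likelihood ratio of $e/\|e\|$ given $X$ is $\int\Lambda(N_\psi^\dagger)dJ$.

We use two standard results.

* **Hunt–Stein theorem** ([14, Section 8.5], [4]). Suppose a dominated testing problem is invariant under a closed solvable matrix group. Then for every test there is an invariant test with no larger size and no smaller minimum power.
* **Concentration** ([16, Theorem 5.17]). Let $[u_1,\dots,u_T]$ be Haar orthogonal. Let $f$ be $\ell$-Lipschitz in Frobenius norm and unchanged when $u_1$ changes sign. Then $P(|f-Ef|>x)\le2\exp(-\epsilon Tx^2/\ell^2)$. The sign condition reduces the statement to $SO(T)$.

Conditioning on $u_1$ also gives, for any $Q$ with $\|Q\|\le C$,
$$
(T-1)E(u_1'Qu_2)^2=\|Q\|_F^2/T-(\operatorname{tr}Q/T)^2+O(1/T). \tag{A.2}
$$

**Step 1: three reduced experiments.** Write $\Sigma=\Gamma'\Gamma$, with $\Gamma$ upper triangular with positive diagonal. Then $X=R^{1/2}X_0\Gamma$, where $X_0$ has i.i.d. standard normal entries.

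In the QR decomposition $X_0=UB_0$, the frame $U$ is uniform and independent of $B_0$. The entries of $B_0$ are independent, with law $\chi_{T-i+1}$ at position $(i,i)$ and standard normal above the diagonal [17, Section 3.2]. So $W_0=B_0B_0'/T$ has mean $W_1$. With $W_2=I$,
$$
K_j=R^{1/2}UW_jU'R^{1/2},\qquad j=0,1,2.
$$
Let $\mathcal F_0=\sigma(X)$, $\mathcal F_1=\sigma(U)$ and $\mathcal F_2=\sigma(UU')=\sigma(M)$. We can write $U=U_*O$, where $U_*$ is $\mathcal F_2$-measurable and $O$ is an independent Haar matrix of order $p$. Since $\operatorname{tr}W_1=p$, it follows that $K_j=E(K_0\mid\mathcal F_j)$.

Let $\mathcal E_j$ be the experiment that observes $\mathcal F_j$ and $e/\|e\|$. Its likelihood ratio is
$$
LR^{(j)}=\int E_0\{\Lambda(N_\psi^\dagger)\mid\mathcal F_j,e\}\,dJ.
$$
The basis-free tests are exactly the tests in $\mathcal E_2$.

Now restrict $\Gamma$ in (2.5) to be upper triangular with positive diagonal. The resulting group is the triangular group of order $p+1$ acting on $[X,y]$. It is solvable, preserves both families of laws, and is transitive on $(\gamma,\sigma,\Sigma)$. Its maximal invariant is the Gram–Schmidt frame of $[X,y]$. For given $R$, the frames of $X$ and $R^{-1/2}X$ determine each other, so this invariant generates $\mathcal E_1$.

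By Hunt–Stein, the maximin power in part (i) is the Neyman–Pearson power in $\mathcal E_1$. Taking $\Gamma=I$ shows likewise that the maximin power with $\Sigma$ known is the Neyman–Pearson power in $\mathcal E_0$.

**Step 2: averaging out the unknown covariance.** We prove that, relative to $\mathcal F_j$,
$$
LR^{(j)}\simeq\int L(N_\psi(K_j))\,dJ\simeq\mathrm{Exp}_T(K_j). \tag{A.3}
$$
The argument uses only the following two properties.

* (a) $n\to\infty$ and $\vartheta^2/T\to0$.
* (b) The three families $N_\psi(K_j)$ are regular, $\sup_\psi\|N_\psi(K_0)\|_F\le C$ with probability tending to one, and the denominator in (A.1) is $1+o_p(1)$ uniformly in $\psi$.

They hold here because $\vartheta\sim\mathfrak c/\sqrt p$, $K_j$ has rank $p$, the spectrum of $R$ lies in $[\epsilon,C]$, and $P(\|W_0\|\le5)\to1$. The last fact follows from $P(\|X_0\|>\sqrt T+\sqrt p+x)\le e^{-x^2/2}$ [6, Theorem II.13].

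Lemma C.1 gives the second relation in (A.3), and also the first when $j=0$. For $j=1,2$ we need a variance bound.

Each entry of $B_0$ is a 1-Lipschitz function of its own standard normal vector. The Gaussian Poincaré inequality therefore gives, for symmetric $Q$,
$$
\operatorname{var}\operatorname{tr}(QW_0)\le4E\|QB_0\|_F^2/T^2\le8\|Q\|_F^2/T.
$$
The matrix $Y=O(W_1-I)O'$ is symmetric and traceless, with an orthogonally invariant law. These properties determine its second moments:
$$
EY_{ij}Y_{kl}=\eta\Big(\delta_{ik}\delta_{jl}+\delta_{il}\delta_{jk}-\frac2p\delta_{ij}\delta_{kl}\Big),\qquad
\eta=\frac{\|W_1-I\|_F^2}{(p-1)(p+2)}=\frac{p(p+1)}{3(p+2)T^2}. \tag{A.4}
$$
Conditioning on $O$ then gives $\operatorname{var}\operatorname{tr}(QOW_0O')\le(8/T+2\eta)\|Q\|_F^2\le C\|Q\|_F^2/T$.

Given $\mathcal F_j$, the matrix $A_\psi(K_0)$ is $W_0$ (for $j=1$) or $OW_0O'$ (for $j=2$), multiplied on both sides by fixed matrices of bounded norm. Hence, for symmetric $Q$,
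$$
\operatorname{var}\{\langle Q,N_\psi(K_0)\rangle\mid\mathcal F_j\}\le C\vartheta^2\|Q\|_F^2/T. \tag{A.5}
$$

Fix $\psi$. Let $N_1=N_\psi(K_0)$, let $N_2$ be a conditionally independent copy given $\mathcal F_j$, and let $\bar N=N_\psi(K_j)$ be their conditional mean. Applying (A.5) with $Q=\bar N$, and to $N_2$ with $Q=N_1$, shows that
$$
\langle N_1,N_2\rangle=\langle N_1,\bar N\rangle+o_p(1)=\|\bar N\|_F^2+o_p(1).
$$
Let $\iota_i$ be the indicator of $\{\|N_i\|_F\le C,\ \|N_i\|\le\epsilon_T\}$, where $\epsilon_T\to0$ so slowly that $E\iota_i\to1$. By Lemma C.1(i) and bounded convergence,
$$
\begin{aligned}
&E_0\Big[\big(E_0\{\iota_1L(N_1)\mid\mathcal F_j,e\}-L(\bar N)\big)^2\,\Big|\,\mathcal F_j\Big]\\
&\qquad=E\Big[\iota_1\iota_2\exp\tfrac{\langle N_1,N_2\rangle}2-2\iota_1\exp\tfrac{\langle N_1,\bar N\rangle}2+\exp\tfrac{\|\bar N\|_F^2}2\,\Big|\,\mathcal F_j\Big]+o_p(1)=o_p(1).
\end{aligned}
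$$
Also $E_0|\Lambda(N_\psi^\dagger)-\iota_1L(N_1)|\to0$, because the conditional expectation given $X$ is bounded and tends to zero in probability by Lemma C.1. Combining these two facts and integrating over $\psi$ proves (A.3).

**Step 3: the kernels are asymptotically nonrandom.** Complete $U$ to a Haar matrix $[U,\bar U]$. Then
$$
M=R^{-1/2}\bar U(\bar U'R^{-1}\bar U)^{-1}\bar U'R^{-1/2}. \tag{A.6}
$$
For $j=1,2$, every factor of $A_\psi(K_j)$ is bounded in operator norm and is a $C$-Lipschitz function of $[U,\bar U]$. The centering term is also $C$-Lipschitz, since the trace of a matrix of rank at most $2n$ is bounded by $\sqrt{2n}$ times its Frobenius norm.

By concentration, the bounded variables $\|N_\psi(K_j)\pm N_\omega(K_j)\|_F$ have variance $O(\vartheta^2/T)$. Polarization gives
$$
\langle N_\psi(K_j),N_\omega(K_j)\rangle-k_{jT}(\psi,\omega)\to_p0,\qquad k_{jT}(\psi,\omega):=E\langle N_\psi(K_j),N_\omega(K_j)\rangle.
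$$
By Lemma C.2, the best power in $\mathcal E_j$ is $\beta[k_{jT}]+o(1)$.

**Step 4: estimating $R$.** By Isserlis' formula, the sample autocovariances of the standardized first regressor have variance $O(1/T)$ uniformly in the lag $h$. Their bias is at most $|h|/T$. Hence $\sum_h|\hat r(h)-r(h)|=O_p(T^{-1/4})+o(1)$, and so $\|\hat R-R\|\to_p0$.

Let $X_{(i)}$ consist of the first $i$ columns of $X$. Let $w_i$ be the diagonal entries of $W_1$, with $w_{p+1}=0$. Then
$$
\hat K_1=\sum_{i\le p}(w_i-w_{i+1})X_{(i)}(X_{(i)}'\hat R^{-1}X_{(i)})^{-1}X_{(i)}'.
$$
The coefficients are positive, so this expression is monotone and homogeneous of degree one in $\hat R$. Thus $\|\hat K_1-K_1\|=o_p(1)$ and $\|\hat K_1-K_1\|_F=o_p(\sqrt p)$.

The same expression shows that $\hat K_1$ is invariant under the triangular group. So $\hat\varphi$ is a test in $\mathcal E_1$, and its power is constant in $(\gamma,\sigma,\Sigma)$. By Lemma C.1, $\mathrm{Exp}_T(\hat K_1)\simeq LR^{(1)}$. Lemma C.2 now gives $E_1\hat\varphi=\beta[k_{1T}]+o(1)$, which proves (i).

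**Step 5: the gap.** Let $\kappa>0$ and $\Xi_\psi=U_*'R^{1/2}D_\psi V$. Then
$$
\Delta_\psi:=N_\psi(K_1)-N_\psi(K_2)=\vartheta(\Xi_\psi'Y\Xi_\psi)^\circ
$$
has mean zero given $\mathcal F_2$. Hence $k_{1T}=k_{2T}+g_T$, where $g_T(\psi,\omega)=E\langle\Delta_\psi,\Delta_\omega\rangle$ is a covariance kernel.

With $Q=\Xi_\psi\Xi_\omega'$, formula (A.4) gives
$$
E\{\operatorname{tr}(YQYQ')\mid\mathcal F_2\}=\eta\{(\operatorname{tr}Q)^2+\operatorname{tr}(Q^2)-2\|Q\|_F^2/p\}.
$$
Centering changes this by $O(\eta p/n)$. Since $\|Q\|\le C$ and $p\eta\to\kappa^2/3$, we obtain, uniformly in the dates,
$$
g_T(\psi,\omega)=\frac{\mathfrak c^2\kappa^2}3\,E\big(\langle\Xi_\psi,\Xi_\omega\rangle/p\big)^2+o(1). \tag{A.7}
$$

The matrix $\tilde D=R^{1/2}D_\psi R^{-1/2}$ has bounded norm, trace $O(1)$, and $\|\tilde D\|_F^2\ge\operatorname{tr}D_\psi^2=T+O(1)$. By (A.6) and (A.2),
$$
E\|\Xi_\psi\|_F^2\ge\epsilon E\|U'\tilde D\bar U\|_F^2\ge\epsilon pn/(2T)
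$$
for large $T$. Moreover,
$$
\|\Xi_\psi-\Xi_\omega\|_F^2\le C\|D_\psi-D_\omega\|_F^2\le C(T|\psi-\omega|+1).
$$
Since $0<\kappa<1$, it follows that $E\langle\Xi_\psi,\Xi_\omega\rangle/p$ is bounded away from zero on a fixed strip $|\psi-\omega|\le\epsilon$. This strip has positive $J\times J$ measure, and the leading term in (A.7) is nonnegative everywhere. Thus $\liminf\iint g_T\,dJ\,dJ>0$.

Lemma C.3 yields $\liminf(\beta[k_{1T}]-\beta[k_{2T}])>0$, which proves (ii). ∎

## Appendix B: Proofs of Remaining Results

**Proof of Theorem 2.1.** Take $\mathcal F=\sigma(X)$ and use Lemma C.1 with $e=y\in\mathbb R^T$. Put $Z=X\Sigma^{-1/2}$ and $Y_\psi=D_\psi Z/\sqrt T$. Integrating over $b$ gives exactly
$$
LR_T=\int G(Q_\psi)\,dJ,\qquad Q_\psi=\theta Y_\psi Y_\psi'=\theta D_\psi K_0D_\psi.
$$
Let $\Pi_\psi$ project onto the columns of $MY_\psi$, and put $Q_\psi^*=\theta\Pi_\psi^\circ$. We work on the event that every $\Pi_\psi$ has rank $p$.

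Since the $d_\psi$ are step functions, Assumption 1 implies that
$$
\|K_0-H\|_F,\qquad\|Z'D_\psi Z/T\|_F,\qquad\|Y_\psi'Y_\omega-\rho(\psi,\omega)I\|_F
$$
are all $o_p(\sqrt p)$. So $Q_\psi$ and $Q_\psi^*$ are regular, and $\langle Q_\psi,Q_\omega\rangle\to_p\mathfrak c^2\rho(\psi,\omega)^2$. Next,
$$
\operatorname{tr}(Y_\psi'HY_\psi)=\|Z'D_\psi Z/T\|_F^2+\langle H-K_0,Y_\psi Y_\psi'\rangle=o_p(p).
$$
Since $\Pi_\psi Y_\psi=MY_\psi$, this gives
$$
\|Y_\psi Y_\psi'-\Pi_\psi\|_F^2=\|Y_\psi'Y_\psi\|_F^2-2\operatorname{tr}(Y_\psi'MY_\psi)+p=o_p(p).
$$
Also $\|(p/n)M\|_F=o(\sqrt p)$. Hence $\|Q_\psi-Q_\psi^*\|_F\to_p0$, and Lemma C.1 yields $LR_T\simeq\int L(Q_\psi^*)dJ$.

Let $q_\psi=y'Q_\psi^*y/2$ and $s_\psi^2=y'(M-\Pi_\psi)y/n$. Direct calculation gives
$$
\mathfrak c\,\mathcal Z_T(\psi)/\sqrt2=q_\psi/s_\psi^2,\qquad\|Q_\psi^*\|_F^2=\mathfrak c^2(1-p/n).
$$
Chi-square tail bounds and a union bound over at most $T$ dates give $\sup_\psi|s_\psi^2-1|\to_p0$. The $q_\psi$ have uniformly bounded exponential moments of every fixed order, so (2.3) holds under $P_0$.

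The variable $\int L(Q_\psi^*)dJ$ has bounded conditional second moment. So for any events $\mathcal A_T$ with $P_0(\mathcal A_T)\to0$, we have $E_0(LR_T1_{\mathcal A_T}\mid X)\to_p0$, and hence $P_1(\mathcal A_T)\to0$. This proves (i).

For (ii), let $S$ be the integral in (2.3). If $m_T\to\infty$ slowly enough, then $\min(S,m_T)\simeq LR_T$. A test that rejects for large $S$ also rejects for large $\min(S,m_T)$, with a suitable rule at ties. Lemma C.2 therefore applies, with $k_T=\mathfrak c^2\rho^2$.

For (iii), we have $\|Y_\psi'Y_\psi-I\|+\|HY_\psi\|\to_p0$. So $\|Q_\psi-Q_\psi^*\|=o_p(p^{-1/2})$ for each $\psi$, and both matrices are uniformly $O_p(p^{-1/2})$. Now $y=\nu+\mu$ with $\|\mu\|^2=O_p(\sqrt p)$.

The shift by $\mu$ adds to each of $\log G(Q_\psi)$ and $\log L(Q_\psi^*)$ a conditionally normal term with variance $O_p(p^{-1/2})$. It also adds $\mu'Q_\psi(I+Q_\psi)^{-1}\mu/2$ and $\mu'Q_\psi^*\mu/2$, respectively. These are uniformly $O_p(1)$ and differ by $o_p(1)$. The two integrands thus still differ by $o_p(1)$ and have uniformly $O_p(1)$ conditional moments. Since $\|\mu\|^2=o_p(T)$, we still have $\sup_\psi|s_\psi^2-1|\to_p0$, and (2.3) follows as before. ∎

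**Proof of Theorem 2.2.** Condition on $X$. By Hunt–Stein for the group $y\mapsto ay+Xg$, the maximin power is the Neyman–Pearson power for the likelihood ratio $\int\Lambda(N_\psi^\dagger)dJ$.

By Assumption 2, the families $N_\psi(K_0)$ and $N_\psi(\hat K)$ are regular and differ by $o_p(1)$ in Frobenius norm. Since $\operatorname{tr}A_\psi(K_0)\le C\sqrt p\,\|K_0\|_F=O_p(p)$, the denominator in (A.1) tends to one uniformly. Lemma C.1 gives
$$
\int\Lambda(N_\psi^\dagger)dJ\simeq\int L(N_\psi(K_0))dJ\simeq\mathrm{Exp}_T(\hat K),
$$
and Lemma C.2(i) completes the proof. ∎

**Proof of Theorem 3.1.** (i) We verify (a) and (b) of Step 2 and show that
$$
\langle N_\psi(K_j),N_\omega(K_j)\rangle\to_p\lambda^2k_{a_j}(\psi,\omega). \tag{B.1}
$$
Steps 1 and 2 and Lemma C.2 then give the limits and their attainment. Strict ordering follows from Lemma C.3, because $\rho$ is bounded away from zero on $\Psi^2$.

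Since $\vartheta\le T/p$, we have $\lambda_T\le n/\sqrt p$, and hence $n\ge\epsilon\sqrt T$. Therefore
$$
\vartheta^2n/T=\lambda_T^2T/(pn)\to0, \tag{B.2}
$$
which gives (a).

The first two Wishart moments satisfy $\operatorname{tr}W_0/p\to_p1$ and $\operatorname{tr}W_0^2/p\to_p1+\kappa$. For $j=0$, condition on $W_0$ and absorb its eigenvectors into $U$. In all three cases it then suffices to study
$$
A_\psi=V'D_\psi U\operatorname{diag}(w_i)U'D_\psi V,
$$
where $[U,V]$ is Haar and the $w_i\in[0,5]$ are nonrandom, with
$$
s_1=\sum w_i\sim p,\qquad s_2=\sum w_i^2\sim(a_j+\kappa)p.
$$
The choice of the basis $V$ does not affect norms, traces or inner products.

*Concentration.* By symmetry and (A.2), $EA_\psi=\bar a_\psi I$, with $\bar a_\psi\sim p/T$ uniformly. The matrix $A_\psi$ is a $C$-Lipschitz function of $[U,V]$. Since $U'V=0$, it is a bounded multiple of one of at most $T$ matrices, indexed by $\lfloor T\psi\rfloor$.

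Apply concentration to $\|A_\psi^\circ\|_F$, and to $x'A_\psi x$ for $x$ in a $1/4$-net of the unit sphere with at most $9^n$ points. Since $\log T=o(n)$, a union bound gives
$$
\sup_\psi\|A_\psi-\bar a_\psi I\|+\sup_\psi\big|\|A_\psi^\circ\|_F-E\|A_\psi^\circ\|_F\big|=O_p(\sqrt{n/T})=o_p(1/\vartheta).
$$
Thus $\sup_\psi\|\vartheta A_\psi^\circ\|\to_p0$. Since $\vartheta p/T\le1$, the denominator in (A.1) tends to one uniformly. Also $\vartheta\|A_\psi^\circ\pm A_\omega^\circ\|_F$ has variance $O(\vartheta^2/T)\to0$.

So (b) and (B.1) follow once we show that $\vartheta^2E\langle A_\psi^\circ,A_\omega^\circ\rangle\to\lambda^2k_{a_j}(\psi,\omega)$ uniformly.

*The expectation.* Each entry of $A_\psi$ has variance $O(1/T)$. The diagonal entries therefore contribute $O(\vartheta^2n/T)$, which vanishes by (B.2). Let $v,\tilde v$ be two columns of $V$. Each off-diagonal position contributes $\vartheta^2\{s_2m_1+(s_1^2-s_2)m_2\}$, where
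$$
m_i=E\big[(v'D_\psi u_1)(\tilde v'D_\psi u_1)(v'D_\omega u_i)(\tilde v'D_\omega u_i)\big],\qquad i=1,2.
$$
Given $u_1,\dots,u_i$, the pair $(v,\tilde v)$ is a uniform orthonormal pair in their orthogonal complement, of dimension $q=T-i$. Let $f$ and $g$ be the projections of $D_\psi u_1$ and $D_\omega u_i$ onto that space. Conditionally on $u_1,\dots,u_i$,
$$
E\{(\tilde v'f)(\tilde v'g)\mid v\}=\frac{f'g-(v'f)(v'g)}{q-1},\qquad
E(v'f)^2(v'g)^2=\frac{\|f\|^2\|g\|^2+2(f'g)^2}{q(q+2)}.
$$
Hence
$$
m_i=E\,\frac{q(f'g)^2-\|f\|^2\|g\|^2}{q(q-1)(q+2)}.
$$
In both cases $\|f\|$ and $\|g\|$ are bounded and tend to one in probability. For $i=1$ we have $f'g\to_p\rho$, so $T^2m_1\to\rho^2$. For $i=2$,
$$
f'g=u_1'D_\psi D_\omega u_2-(u_1'D_\psi u_1)(u_1'D_\omega u_2)-(u_1'D_\psi u_2)(u_2'D_\omega u_2).
$$
Each factor in the last two products is $O(T^{-1/2})$ in $L^4$. By (A.2), $TE(f'g)^2\to\int d_\psi^2d_\omega^2-\rho^2$, and so $T^3m_2\to\int d_\psi^2d_\omega^2-\rho^2-1$.

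All these limits are uniform in the dates. Summing over the $n(n-1)$ off-diagonal positions,
$$
\vartheta^2E\langle A_\psi^\circ,A_\omega^\circ\rangle\to\lambda^2\Big\{(a_j+\kappa)\rho^2+\kappa\Big(\int d_\psi^2d_\omega^2-\rho^2-1\Big)\Big\}=\lambda^2k_{a_j}(\psi,\omega).
$$

(ii) Use the same representation with $j=0$. Now $\bar a_\psi\to1$ and $E\|A_\psi-\bar a_\psi I\|_F^2\le Cn^2/T\to0$. For any $\theta$,
$$
\|N_\psi^\dagger\|_F=\frac{\theta\|A_\psi^\circ\|_F}{1+\theta\operatorname{tr}A_\psi/n}\le\frac{\|A_\psi^\circ\|_F}{\operatorname{tr}A_\psi/n}\to_p0.
$$
By Lemma C.1 and bounded convergence, $E_0|LR^{(0)}-1|\le\int E_0|G(N_\psi^\dagger)-1|\,dJ\to0$. So the best power in $\mathcal E_0$ tends to $\alpha$. ∎

**Proof of Remark 2.** When $J$ is a point mass, $\mathcal L_k$ is lognormal, which gives the first formula. The Chow test rejects for large $y'\Pi_\psi^\circ y/y'My$. Since $A_\psi(K_0)=\Pi_\psi A_\psi(K_0)\Pi_\psi$ and $\operatorname{tr}A_\psi(K_0)=(np/T)(1+o_p(1))$,
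$$
\frac{\langle N_\psi(K_0),\Pi_\psi^\circ\rangle}{\|\Pi_\psi^\circ\|_F}=\vartheta\operatorname{tr}A_\psi(K_0)\sqrt{\frac{1-p/n}p}\to_p\lambda\sqrt{\frac{1-2\kappa}{1-\kappa}}.
$$
The claim follows from (A.3), the joint normality in Lemma C.1(i), and Le Cam's third lemma. ∎

## Appendix C: Lemmas

**Lemma C.1.** *Let $e\sim N(0,I_m)$, and let $N$ and $\tilde N$ be sequences of nonrandom symmetric matrices with bounded Frobenius norm and operator norm tending to zero.*

*(i) $EL(N)L(\tilde N)=\exp(\langle N,\tilde N\rangle/2)+o(1)$. In particular, $E\{L(N)-L(\tilde N)\}^2\to0$ if $\|N-\tilde N\|_F\to0$. Finitely many variables $(e'Ne-\operatorname{tr}N)/\sqrt2$ are jointly asymptotically centered normal, with covariances given by the inner products.*

*(ii) $L(N)$ and $G(N)$ have eventually bounded moments of each order, and $E|G(N)-L(N)|\to0$.*

*(iii) If $\operatorname{tr}N=0$ and $m\to\infty$, then $\Lambda(N)$ and $S(N)=\exp\{m\,e'Ne/(2e'e)-\|N\|_F^2/4\}$ both differ from $L(N)$ by $o(1)$ in $L^1$.*

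*Proof.* Diagonalize $N$, with eigenvalues $x_i$. Then
$$
\log E\exp\{(e'Ne-\operatorname{tr}N)/2\}=-\tfrac12\sum_i\{\log(1-x_i)+x_i\}=\|N\|_F^2/4+O(\|N\|\|N\|_F^2).
$$
Applying this to linear combinations of the matrices proves (i) and bounds the moments of $L(N)$. Next,
$$
\log G(N)=\sum_i\frac{x_i(e_i^2-1)}{2(1+x_i)}-\frac{\|N\|_F^2}4+o(1).
$$
Thus $G(N)=(1+o(1))L(N(I+N)^{-1})$ with a nonrandom $o(1)$. Since $\|N(I+N)^{-1}-N\|_F\to0$, part (ii) follows from (i).

For (iii), $e'e/m\to_p1$ gives $S(N)-L(N)\to_p0$. Since $m\,e'Ne/e'e=E(e'Ne\mid e/\|e\|)$, Jensen's inequality gives $ES(N)^2\le EL(N)^2$. So the convergence holds in $L^1$. Finally, $S(N)$ is a function of $e/\|e\|$, whence $E|\Lambda(N)-S(N)|\le E|G(N)-S(N)|\to0$. ∎

Because the lemma holds along every such sequence, it applies conditionally to regular random families. The resulting relations $\simeq$ for each $\psi$ can be integrated against $J$ by bounded convergence. Indeed, on events of probability arbitrarily close to one, all the conditional means are bounded uniformly in $\psi$.

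**Lemma C.2.** *Consider an experiment with likelihood ratio $LR$ that observes $\mathcal F$, on which the two hypotheses agree. Suppose $LR\simeq S\simeq\int L(N_\psi)dJ$ for a statistic $S\ge0$ and a regular $\mathcal F$-measurable family. Let $\varphi$ reject for large $S$, with size $\alpha$ given $\mathcal F$ and any rule at ties.*

*(i) The conditional power of $\varphi$ is within $o_p(1)$ of the best power at conditional level $\alpha$.*

*(ii) Suppose also that $\langle N_\psi,N_\omega\rangle-k_T(\psi,\omega)\to_p0$ for all $\psi,\omega$, where the $k_T$ are nonrandom, uniformly bounded kernels of measurable Gaussian processes. Then $E_1\varphi$ and the best power at unconditional level $\alpha$ both equal $\beta[k_T]+o(1)$.*

*Proof.* For integrable $\xi\ge0$, put $b(\xi)=\min_{t\ge0}[t\alpha+E_0\{(\xi-t)_+\mid\mathcal F\}]$. By the Neyman–Pearson lemma, the best conditional power is $b(LR)$, and $E_0(\varphi S\mid\mathcal F)=b(S)$. The functional $b$ is 1-Lipschitz for the Wasserstein-1 distance between conditional laws. Part (i) follows.

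For (ii), draw $\psi_1,\dots,\psi_m$ independently from $J$. Replacing the integrals in $\int L(N_\psi)dJ$ and $\mathcal L_{k_T}$ by averages over these points causes conditional $L^2$ errors of order $O_p(m^{-1/2})$. For fixed $m$, the joint normality and moment bounds in Lemma C.1 show that the laws of the two averages are at Wasserstein distance $o_p(1)$.

Letting $m\to\infty$, we find that the conditional law of $LR$ is within $o_p(1)$ of the law of $\mathcal L_{k_T}$. Hence $E_1(\varphi\mid\mathcal F)=\beta[k_T]+o_p(1)$, and we may take expectations.

Finally, let $t_T$ attain the minimum defining $\beta[k_T]$. Any level $\alpha$ test has power at most $t_T\alpha+E_0(LR-t_T)_+$. The variable $E_0\{(LR-t_T)_+\mid\mathcal F\}$ lies in $[0,1]$ and equals $E(\mathcal L_{k_T}-t_T)_++o_p(1)$. So the bound is $\beta[k_T]+o(1)$. ∎

**Lemma C.3.** *Let $k$ and $g$ be kernels of measurable Gaussian processes, bounded by $C$, with $\iint g\,dJ\,dJ\ge1/C$. Then $\beta[k+g]\ge\beta[k]+\delta$, where $\delta>0$ depends only on $C$ and $\alpha$.*

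*Proof.* Let $\mathcal V$ and $\mathcal U$ be independent centered Gaussian processes with kernels $k$ and $g$. Construct $\mathcal L_k$ from $\mathcal V$ and $\mathcal L_{k+g}$ from $\mathcal V+\mathcal U$, so that $E(\mathcal L_{k+g}\mid\mathcal V)=\mathcal L_k$.

Let $\varphi$ be the size $\alpha$ Neyman–Pearson test for $\mathcal L_k$. Let $t$ attain the minimum defining $\beta[k+g]$; necessarily $t\le1/\alpha$. Then
$$
\beta[k+g]-\beta[k]=E\{(\mathcal L_{k+g}-t)_+-\varphi(\mathcal L_{k+g}-t)\}\ge E(1-\varphi)(\mathcal L_{k+g}-t)_+.
$$
By Jensen's inequality, $\log\mathcal L_{k+g}\ge(\int\mathcal V\,dJ+\int\mathcal U\,dJ)/\sqrt2-C/2$. Choose $x=x(C,\alpha)$ with $P(\int\mathcal V\,dJ<-x)\le(1-\alpha)/2$. Then
$$
E\Big[(1-\varphi)1\Big\{\int\mathcal V\,dJ\ge-x\Big\}\Big]\ge\frac{1-\alpha}2.
$$
The variable $\int\mathcal U\,dJ$ is normal, independent of $\mathcal V$, and has variance at least $1/C$. So it exceeds $x+\sqrt2\{C/2+\log(1+1/\alpha)\}$ with probability bounded away from zero. On the intersection of the two events, $\mathcal L_{k+g}-t\ge1$, and the claim follows. ∎
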